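\documentclass[11pt]{article}
\usepackage[cm]{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,float,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\D}{\mathcal D}
\newcommand{\Ball}{\mathbb B_2}
\newcommand{\Round}{\operatorname{Round}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}
\title{Store More, Read Less: Near-Optimal Error Exponents\\ for Query-Adaptive Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A vector in the $d$-dimensional unit ball is stored with $W$ bits per
coordinate. A later query from the same ball fetches $R$ bits per coordinate
and estimates the inner product. If the addresses cannot depend on the query,
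the best worst-case mean-squared error has order $4^{-R}/d$. Bhandari, Gretta,
Balasubramanian, and Kasiviswanathan showed that query-dependent addresses help
for sparse queries. For arbitrary queries, the best gain previously proved is
logarithmic in $W/R$.

We show that the optimal gain is $(W/R)^{\Theta(R)}$, up to a factor
$\log\log\log\log(W/R)$ in the exponent. This holds on the full unit ball, for
read rates bounded away from zero, all dimensions above a constant, and all
$1\leq W/R\leq2^d$. One batch of reads attains it, and branching readers cannot
do substantially better. In particular, any fixed percentage of extra storage
lowers the error by a factor exponential in $R$. We also obtain an exponential
separation for attention with arbitrary bounded keys, values, and queries. The
main tool is a lookup scheme for exact integer inner products, built from number
fields of bounded root discriminant.
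\end{abstract}

\section{Introduction}
A key in the key--value (KV) cache of a language model is encoded once and then
scored against many queries. It can therefore pay to keep more bits than any one
query fetches. \citet{readkv} formalized this with a storage rate $W$ and a read
rate $R$, both in bits per coordinate. Their first theorem shows that a reader
which chooses addresses from the query can beat every reader which does not. It
assumes that queries are sparse in a known basis, and they show that their
deployed code loses its advantage on the full unit ball. Their second theorem
gives a separation for an attention family with two tokens and two queries.

\citet{minimax} obtained a separation on the full unit ball. Write
$\Lambda=W/R$, and call $d$ times the worst-case mean-squared error (MSE) the
\emph{normalized risk}. They prove that the query-independent optimum tends to
$1/(4^R-1)$ as $d\to\infty$, and that a two-batch reader achieves
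$(\pi/4+o(1))/(R\ln\Lambda)$ as $\Lambda\to\infty$. This order is optimal when
also $R\ln\Lambda\to0$, a regime in which the read rate vanishes.

We show that at positive read rates the error is far smaller: up to an iterated
logarithm, it decays exponentially in $R\log\Lambda$.
Table~\ref{tab:compare} compares the bounds. We make three contributions.

\begin{itemize}[leftmargin=0.15in,itemsep=2pt]
\item We determine the exponent of the gain from query-dependent access on the
full unit ball (Theorem~\ref{thm:main}). It is $\Theta(R\log\Lambda)$ for bounded
$\Lambda$, including $\Lambda$ close to one. In general the two bounds on the
exponent differ by a factor $O(\log\log\log\log\Lambda)$. The protocol is
finite-dimensional, reads one batch, and needs no public randomness.

\item We separate two-stage reading from query-independent reading for attention
on arbitrary bounded inputs (Theorem~\ref{thm:attention}). With storage a
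constant multiple of the read budget, the separation factor is exponential
in $R$.

\item We show that the exact inner product of two length-$m$ vectors of $b$-bit
integers, for $b\geq\log m$, can be recovered by reading one bit from each of
$O(b\log\log\log m)$ tables of size $2^m$ (Theorem~\ref{thm:lookup}). The answer
itself has $\Omega(b)$ bits.
\end{itemize}

\begin{table}[!ht]
\centering\small
\caption{Normalized risk on the full unit ball. The first two rows take
$d\to\infty$, and the second then takes $\Lambda\to\infty$. The last two rows
hold in finite dimension and are displayed for $2^{16}\leq\Lambda\leq2^d$.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Reader & Normalized Risk & Reference\\
\midrule
Query-independent & $=1/(4^R-1)$ & \cite{minimax,op}\\
Query-dependent, two batches & $\leq(\pi/4+o(1))/(R\ln\Lambda)$ & \cite{minimax}\\
Query-dependent, one batch & $\leq C\,4^{-R}\Lambda^{-cR/\log\log\log\log\Lambda}$ & Theorem~\ref{thm:main}\\
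Fully branching & $\geq\frac19\,4^{-R}\Lambda^{-4R}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Partial-Read Model}
\label{sec:model}
We use the model of \cite{readkv}. Let $\Ball^d$ be the Euclidean unit ball, and
let $W\geq R>0$. An \emph{encoder} sees $x\in\Ball^d$ and writes a record of at
most $w=\lfloor Wd\rfloor$ bits. A \emph{reader} sees $y\in\Ball^d$ and probes at
most $r=\lfloor Rd\rfloor$ of them. A \emph{decoder} sees $y$ and the probed bits
and outputs $\widehat s$. Both budgets hold on every execution. Computation is
free, all maps are measurable, and public or private coins independent of $(x,y)$
are allowed. The reader and decoder share their coins.

Three access classes appear below. A \emph{query-independent branching} reader
($\mathsf{ind}$) may choose addresses from earlier returned bits, but not from
$y$. A $\mathsf{staged}(J)$ reader requests at most $J$ batches, each chosen from
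$y$ and the earlier batches. A \emph{fully branching} reader ($\mathsf{br}$) may
use $y$ and all earlier bits at every probe. The minimax risk of a class
$\mathsf A$ is
\[
 \D_{d,\mathsf A}(W,R)=\inf_{\Pi\in\mathsf A}\ \sup_{x,y\in\Ball^d}
 \mathbb E\bigl[(x^\top y-\widehat s_\Pi(x,y))^2\bigr].
\]
Logarithms are binary unless written $\ln$. Throughout,
\[
 \Lambda=W/R,\qquad \ell=\min\{\log\Lambda,\,d\},\qquad
 \kappa(t)=\log\log\log\max\{t,16\}.
\]
The function $\kappa$ is nondecreasing and at least one.

\section{Query-Adaptive Record Design}
\label{sec:design}
The record has two parts. Every query reads a coarse code for $x$ in full. The
residual is held in redundant tables, from which a query reads only enough to
recover one integer for each block of coordinates.

\subsection{Lookup Representation}
A \emph{lookup scheme of width $m$ and cost $t$} is a deterministic data
structure consisting of $t$ tables with $2^m$ one-bit cells each. The contents
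depend only on the stored input. The reader fetches one cell from each table, at
an address that depends only on the query. The answer is computed from the query
and these $t$ bits. Thus the scheme stores $2^mt$ bits and reads $t$ bits in one
batch. Costs add when schemes run side by side. Applying separate maps to the
stored input and to the query costs nothing.

Suppose we want $u^\top v$ for length-$m$ vectors of $b$-bit integers, where
$b\geq\log m$. The direct scheme tabulates all subset sums of $u$ and looks up
each bit plane of $v$. Its cost is $\Theta(b^2)$, so a budget of $Rm$ probes
supports only $b$ of order $\sqrt{Rm}$. Theorem~\ref{thm:lookup} lowers the cost
to $O(b\kappa(m))$, which supports $b$ of order $Rm/\kappa(m)$. The storage
budget permits $m\approx\log\Lambda$.

\subsection{One-Batch Reading}
For a real number $a$, let $\Round(a)$ be the random element of
$\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. All roundings use independent
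coins and act coordinatewise on vectors. Algorithm~\ref{alg:main} gives the
protocol. Randomized rounding makes the errors of different coordinates
independent and centered. Since the lookups are exact, they preserve this
property.

\begin{algorithm}[!ht]
\caption{Encoder, one-batch reader, and decoder.}
\label{alg:main}
\small
\noindent\emph{Public inputs.}
Integers $16\leq m\leq d$, $b\geq\log m$, and $n\geq1$; a number $\nu>0$ such that
$\mathcal H_\nu=\{h\in\mathbb Z^d:\|h\|_1\leq\nu d\}$ has at most $2^n$ elements;
the step $\Delta=1/(\nu\sqrt d)$; and a partition of the coordinates into
$\lceil d/m\rceil$ blocks $I$ of size $m$, the last padded with zeros.

\smallskip\noindent\emph{Encoder.}
Round $x/\Delta$ toward zero to obtain $h\in\mathcal H_\nu$, and store its $n$-bit
index. Put $z=x/\Delta-h\in[-1,1]^d$ and $u=\Round(4^bz)$. For each block, store
the tables of Theorem~\ref{thm:lookup} for $u_I$, with precision $2b$.

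\smallskip\noindent\emph{Reader.}
For each block, put $a_I=\|y_I\|_\infty$ and $v_I=\Round(4^by_I/a_I)$, with
$v_I=0$ if $a_I=0$. Fetch the index of $h$ and the cells addressed by each $v_I$.

\smallskip\noindent\emph{Decoder.}
Recover the integers $u_I^\top v_I$ and return
$\widehat s=\Delta\bigl(h^\top y+16^{-b}\sum_Ia_I\,u_I^\top v_I\bigr)$.
\end{algorithm}

\section{Performance Guarantees on the Full Unit Ball}
\label{sec:analysis}
We first ask how much query-dependent access can gain for a single score. We then
carry the gain through an attention computation. Finally, we state the lookup
guarantee on which both results rest. Complete proofs are in the appendices.

\subsection{Key-Score Separation}

\begin{theorem}[Near-Optimal Separation on the Full Unit Ball]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every
$R_0>0$ there are $C$ and $d_0$, depending only on $R_0$, such that for all
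$d\geq d_0$ and $W\geq R\geq R_0$,
\[
 \frac{4^{-R}}{9d}\,2^{-4R\ell}
 \ \leq\ \D_{d,\mathsf{br}}(W,R)
 \ \leq\ \D_{d,\mathsf{staged}(1)}(W,R)
 \ \leq\ \frac{C\,4^{-R}}{d}\,2^{-cR\ell/\kappa(\ell)}.
\]
In the same range,
$4^{-R}/(9d)\leq\D_{d,\mathsf{ind}}(W,R)\leq C\,4^{-R}/d$.
\end{theorem}

The new part is the upper bound for one-batch readers. The query-independent rate
is known, and \cite{minimax} also contains a converse for branching readers. We
include short proofs of the forms needed here.

At fixed $R$ and large $d$, the upper bound decays faster than every power of
$1/\log\Lambda$. To guarantee normalized risk $\varepsilon$, the bound of
\cite{minimax} requires $W=\exp(\Theta(1/\varepsilon))$. By
Theorem~\ref{thm:main},
$W=(1/\varepsilon)^{O(\log\log\log\log(1/\varepsilon))}$ is sufficient and
$W=(1/\varepsilon)^{\Omega(1)}$ is necessary. The theorem is also informative when
storage barely exceeds the read budget.

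\begin{corollary}[Value of Extra Storage]
\label{cor:gain}
Let $\Gamma=\D_{d,\mathsf{ind}}(W,R)/\D_{d,\mathsf{staged}(1)}(W,R)$. Under the
hypotheses of Theorem~\ref{thm:main},
\[
 cR\ell/\kappa(\ell)-\log(9C)\leq\log\Gamma\leq4R\ell+\log(9C).
\]
If $W\leq2R$, then $c(W-R)-\log(9C)\leq\log\Gamma\leq2(W-R)+\log(9C)$.
\end{corollary}

For $W\leq2R$, a query-dependent reader therefore performs, up to a constant
factor in MSE, as if it had also fetched a constant fraction of the bits it leaves
unread.

For the upper bound, Algorithm~\ref{alg:main} has MSE $O(4^{-n/d-b}/d)$. Moving
$\tau$ read bits per coordinate from the coarse code to the tables loses $\tau$
bits of precision and gains $\Omega(\tau m/\kappa(m))$ bits. Once $m$ exceeds a
constant, the exchange is profitable. For the lower bound, the probed cells and
their contents partition the input pairs into product sets, and a volume argument
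bounds the error on each. Appendix~\ref{app:score} proves both bounds.

\subsection{Two-Stage Attention Separation}
Consider $T$ tokens with arbitrary keys $k_1,\ldots,k_T\in\Ball^d$ and an
arbitrary value matrix $V\in[-1,1]^{T\times d}$. Fix a logit scale $\lambda>0$. A
query $q\in\Ball^d$ has attention vector
$\alpha=\operatorname{softmax}(\lambda k_1^\top q,\ldots,\lambda k_T^\top q)$ and
output $o=V^\top\alpha$. The encoder sees the whole cache of $2Td$ scalars. It
stores at most $2WTd$ bits, and each query reads at most $2RTd$ bits. The
\emph{attention risk} of a protocol is the supremum of
$d^{-1}\mathbb E\|o-\widehat o\|_2^2$ over all caches and queries.

\begin{theorem}[Two-Stage Separation for Arbitrary Bounded Caches]
\label{thm:attention}
Let $c,C,d_0$ be the constants of Theorem~\ref{thm:main} for $R_0=1$. Let
$d\geq T\geq d_0$ and $1\leq R\leq W\leq2^TR$. Some $\mathsf{staged}(2)$ protocol
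has attention risk at most
\[
 C\Bigl(2+\frac{\lambda^2T^2}{2d}\Bigr)\,4^{-R}\,\Lambda^{-cR/\kappa(\log\Lambda)}.
\]
Every query-independent branching protocol with the same read budget, and with a
record of any finite length, has attention risk at least
\[
 \frac2{\pi e}\Bigl(\frac{e^\lambda-1}{e^\lambda+T-1}\Bigr)^2\,16^{-R}.
\]
\end{theorem}

Choose an absolute constant $\Lambda_0$ with
$c\log\Lambda_0\geq4\kappa(\log\Lambda_0)$. Fix $\lambda$ and
$T\geq\max\{d_0,\log\Lambda_0\}$, and take $W=\Lambda_0R$. The separation factor
is then $\Omega(4^R)$, uniformly in $d\geq T$.

The protocol follows the key-then-value order of \cite{readkv}. Each output
coordinate is an inner product of a column of $V$ with the attention vector, so
Theorem~\ref{thm:main} applies in both stages. Appendix~\ref{app:attention} gives
the proof.

\subsection{Exact Lookup Guarantee}

\begin{theorem}[Exact Integer Inner Products]
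\label{thm:lookup}
There is an absolute constant $A_2$ such that the following holds for all integers
$m\geq16$ and $b\geq\log m$. Some lookup scheme of width $m$ and cost at most
$A_2\,b\,\kappa(m)$ returns $u^\top v$ for every stored vector $u$ and every query
$v$ in $\mathbb Z^m\cap[-2^b,2^b]^m$.
\end{theorem}

For the query $(1,0,\ldots,0)$ there are more than $2^b$ possible answers. The
cost is therefore optimal up to a factor $O(\kappa(m))$, uniformly in $b$.

The proof has two steps. Chinese remaindering over $\mathbb Z$ would need moduli
that grow with $b$. The first step avoids this by representing each entry as an
algebraic integer in a field of degree $N=O(b/\log m)$. One real embedding carries
the value to high precision, while the embeddings are small on average. The sum of
products is then determined by its residues modulo primes $p=O(\log m)$, however
large $b$ is. Each residue reduces to $O(N)$ inner products over $\mathbb F_p$.
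The second step computes each of these at cost $O(\log p\log\log(4p))$ by
interpolation modulo one. Appendix~\ref{app:lookup} gives both steps.

\section{Related Work}
The model and the first separations are due to \citet{readkv}. The closest result
is that of \citet{minimax}, whose cells hold thresholded Gaussian projections and
whose reader selects the most informative ones. Their decoder works from the
average response of the returned bits. Ours combines the bits arithmetically,
which allows exponential decay. Their converse labels an execution by the cells
read and their contents. We use the same labels, with a rectangle argument in the
tradition of \cite{mnsw}. The sharp full-read upper bound is due to \citet{op}.
Our coarse code and randomized rounding are standard; see \cite{qsgd,ak}.

Tabulating subset sums over short blocks goes back to \cite{four}. Tradeoffs
between access and redundancy for linear queries are studied in
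\cite{hba,rrt,lw}. In that work a probe returns a real number, so the precision of
the stored vector is not charged. Here both vectors have growing precision and
every fetched bit is charged.

Recursive Chinese remaindering is used for polynomial evaluation by \citet{ku} and
for inner products by \citet{chen}. Identifying a small algebraic integer from its
residues, in a class field tower, is the idea behind the codes of \citet{lenstra}
and \citet{guruswami}. Approximating reals through one embedding is the
cut-and-project construction of \citet{meyer}, and covering radii of rings of
integers are bounded through the discriminant in \cite{bayer}. We use the
multiplication algorithm of \citet{cc} as a black box. Our interpolation step
combines the evaluation points of \citet{toom} with the digit recovery used in
phase estimation \cite{kitaev}. The contribution here is to assemble these tools
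into a one-batch bit-probe scheme and to derive the resulting minimax bounds.

\section{Discussion}
Query-dependent reading changes the exponential rate at which the error falls with
the read budget. It does so without assumptions on the queries and without
branching on returned bits.

The results have three limits. First, the factor $\kappa(\ell)$ remains. We do not
prove that the normalized risk is polynomially small in $\Lambda$ at fixed $R$,
and we do not identify the leading constant in the exponent. A lookup scheme of
cost $O(\log p)$ for inner products over $\mathbb F_p$ would remove $\kappa$.
Second, our constants are large and computation is not charged. We claim no gain
at deployed rates such as $(W,R)=(8,2)$, and none over \cite{minimax} when
$R\ln\Lambda\to0$. Third, the value record in Theorem~\ref{thm:attention} mixes
tokens, so it is not built by appending one token at a time.

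\begin{thebibliography}{99}\small
\bibitem[Alistarh et~al.(2017)]{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem[Alon and Klartag(2017)]{ak} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017.
\bibitem[Arlazarov et~al.(1970)]{four} V.~Arlazarov, E.~Dinic, M.~Kronrod, and I.~Faradzev. On economical construction of the transitive closure of a directed graph. \emph{Dokl. Akad. Nauk SSSR}, 194, 1970.
\bibitem[Balasubramanian et~al.(2026)]{minimax} K.~Balasubramanian, S.~Bhandari, and S.~P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: A minimax separation. arXiv:2610.24890, 2026.
\bibitem[Ballet(1999)]{ballet} S.~Ballet. Curves with many points and multiplication complexity in any extension of $\mathbb F_q$. \emph{Finite Fields Appl.}, 5:364--377, 1999.
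\bibitem[Banaszczyk(1993)]{ban} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 296:625--635, 1993.
\bibitem[Bayer-Fluckiger(2006)]{bayer} E.~Bayer-Fluckiger. Upper bounds for Euclidean minima of algebraic number fields. \emph{J. Number Theory}, 121, 2006.
\bibitem[Bhandari et~al.(2026)]{readkv} S.~Bhandari, L.~Gretta, K.~Balasubramanian, and S.~Kasiviswanathan. Read what matters: Query-adaptive quantization for KV caches. arXiv:2610.11245, 2026.
\bibitem[Chen(2018)]{chen} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325, 2018.
\bibitem[Chudnovsky and Chudnovsky(1988)]{cc} D.~V. Chudnovsky and G.~V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. \emph{J. Complexity}, 4:285--316, 1988.
\bibitem[Golod and Shafarevich(1964)]{gs} E.~S. Golod and I.~R. Shafarevich. On the class field tower. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 28:261--272, 1964.
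\bibitem[Guruswami(2003)]{guruswami} V.~Guruswami. Constructions of codes from number fields. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem[Ho et~al.(1998)]{hba} C.-T. Ho, J.~Bruck, and R.~Agrawal. Partial-sum queries in OLAP data cubes using covering codes. \emph{IEEE Trans. Comput.}, 47:1326--1340, 1998.
\bibitem[Kedlaya and Umans(2011)]{ku} K.~S. Kedlaya and C.~Umans. Fast polynomial factorization and modular composition. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Kitaev(1995)]{kitaev} A.~Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
\bibitem[Lenstra(1986)]{lenstra} H.~W. Lenstra, Jr. Codes from algebraic number fields. In \emph{Mathematics and Computer Science II}, North-Holland, 1986.
\bibitem[Li and Wootters(2025)]{lw} C.-F. Li and M.~Wootters. Improved bounds on access-redundancy tradeoffs in quantized linear computations. arXiv:2508.00183, 2025.
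\bibitem[Meyer(1972)]{meyer} Y.~Meyer. \emph{Algebraic Numbers and Harmonic Analysis}. North-Holland, 1972.
\bibitem[Miltersen et~al.(1998)]{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.}, 57, 1998.
\bibitem[Ordentlich and Polyanskiy(2024)]{op} O.~Ordentlich and Y.~Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
\bibitem[Ramkumar et~al.(2024)]{rrt} V.~Ramkumar, N.~Raviv, and I.~Tamo. Access-redundancy tradeoffs in quantized linear computations. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem[Roquette(1967)]{roq} P.~Roquette. On class field towers. In J.~W.~S. Cassels and A.~Fr\"ohlich, editors, \emph{Algebraic Number Theory}, Academic Press, 1967.
\bibitem[Toom(1963)]{toom} A.~L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. \emph{Dokl. Akad. Nauk SSSR}, 150, 1963.
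\end{thebibliography}

\appendix
\section*{Appendix Organization}
Each appendix uses only the ones before it.

\medskip\noindent
\begin{tabularx}{\linewidth}{@{}Xl@{}}
\toprule
Topic & Location\\
\midrule
Lookup schemes and Theorem~\ref{thm:lookup} & Appendix~\ref{app:lookup}\\
Theorem~\ref{thm:main} and Corollary~\ref{cor:gain} & Appendix~\ref{app:score}\\
Theorem~\ref{thm:attention} & Appendix~\ref{app:attention}\\
\bottomrule
\end{tabularx}

\section{Proof of the Exact Lookup Guarantee}
\label{app:lookup}
All implied constants in this appendix are absolute.

\subsection{Inner Products Modulo One}
Write $\tn a$ for the distance from $a\in\mathbb R$ to the nearest integer. The
next proof recovers a number modulo one from rough estimates of several of its
multiples. Interpolation lets all these multiples share the same lookups.

\begin{lemma}[Lookup Modulo One]
\label{lem:circle}
There is an absolute constant $A_1$ such that for all integers $m,b\geq1$, some
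lookup scheme of width $m$ and cost at most $A_1b\log(2b)$ has the following
property. For every stored $\theta\in\mathbb R^m$ and every query
$v\in\{0,\ldots,2^b-1\}^m$, it returns $\widehat s$ with
$\tn{\widehat s-\theta^\top v}\leq2^{-b}$.
\end{lemma}

\begin{proof}
Fix $m$, let $F(b)$ be the least cost of such a scheme, and put
$s=\theta^\top v$.

\emph{Base bound.}
For each $0\leq j<b$ and $a\in\{0,1\}^m$, store the first $2b$ binary digits of the
fractional part of $2^j\theta^\top a$. Write $v=\sum_{j<b}2^jv^{(j)}$ with
$v^{(j)}\in\{0,1\}^m$, look up $a=v^{(j)}$ for each $j$, and add the results. The
error modulo one is at most $b4^{-b}\leq2^{-b}$. Hence $F(b)\leq2b^2$.

\emph{Recursion.}
Let $k\geq1$ be an integer, and put
\[
 B=2^{\lceil b/k\rceil},\qquad b'=\lceil b/k\rceil+\lceil k\log(2k)\rceil+3.
\]
We claim that $F(b)\leq2kF(b')$. Expand $v_i$ in base $B$, so that $v_i=P_i(B)$ for
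a polynomial $P_i$ of degree less than $k$ with coefficients in
$\{0,\ldots,B-1\}$. For $1\leq j\leq2k$, the integer $P_i(j)$ satisfies
$0\leq P_i(j)<B(2k)^k\leq2^{b'}$.

Lagrange interpolation gives real numbers $L_1,\ldots,L_{2k}$ with
$f(B)=\sum_jL_jf(j)$ for every polynomial $f$ of degree less than $2k$. Apply this
to $f(X)=X^gP_i(X)$, multiply by $\theta_i$, and sum over $i$. For $0\leq g<k$ we
obtain
\begin{equation}
 B^gs=\sum_{j=1}^{2k}j^gs_j,
 \qquad\text{where}\quad s_j=\sum_{i=1}^m(L_j\theta_i)P_i(j).
 \label{eq:interp}
\end{equation}
The number $s_j$ does not depend on $g$. It is an instance of the same problem at
precision $b'$, with stored vector $L_j\theta$ and query $(P_i(j))_i$. At total
cost $2kF(b')$ we obtain estimates with $\tn{\widehat s_j-s_j}\leq2^{-b'}$. The
coefficients $j^g$ in \eqref{eq:interp} are integers. Therefore
$t_g=\sum_jj^g\widehat s_j$ satisfies
\[
 \tn{t_g-B^gs}\leq(2k)^k2^{-b'}\leq\frac1{8B}\qquad(0\leq g<k).
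\]

The decoder returns the least $\widehat s\in[0,1]$ that satisfies these $k$
inequalities in place of $s$. The set of solutions is closed and contains the
fractional part of $s$. Let $\xi\in[-1/2,1/2]$ be congruent to $\widehat s-s$
modulo one. Then $\tn{B^g\xi}\leq1/(4B)$ for all $g<k$. In particular,
$|\xi|\leq1/(4B)$. If $|B^g\xi|\leq1/(4B)$ and $g+1<k$, then
$|B^{g+1}\xi|\leq1/4$, so $|B^{g+1}\xi|=\tn{B^{g+1}\xi}\leq1/(4B)$. Induction gives
$|\xi|\leq B^{-k}/4\leq2^{-b}$, proving the claim.

\emph{Solving the recursion.}
For large $b$, take $k=\lfloor\sqrt b/\log b\rfloor$. Then
\[
 kb'\leq b+k^2\log(2k)+5k=b\bigl(1+O(1/\log b)\bigr),\qquad
 \log(2b')=\tfrac12\log(2b)+O(\log\log b).
\]
Put $\Phi(b)=F(b)/(b\log(2b))$. There is an absolute $b_0\geq2$ such that every
$b\geq b_0$ satisfies $b'\leq b^{3/4}$ and
\[
 \Phi(b)\leq\frac{kb'}b\cdot\frac{2\log(2b')}{\log(2b)}\,\Phi(b')
 \leq\bigl(1+(\log b)^{-1/2}\bigr)\Phi(b').
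\]
Iterate until the argument falls below $b_0$, where the base bound gives
$\Phi\leq2b_0$. The values of $\log b$ at which a step is taken are at least one,
and each is at most $3/4$ of the previous one. The product of the factors is thus
at most $\exp\sum_{j\geq0}(3/4)^{j/2}<e^8$. Take $A_1=2e^8b_0$.
\end{proof}

\begin{corollary}[Lookup Modulo a Prime]
\label{cor:prime}
For every prime $p$ and every $m\geq1$, inner products in $\mathbb F_p^m$ have a
lookup scheme of width $m$ and cost at most $4A_1\log p\cdot\log(8\log p)$.
\end{corollary}

\begin{proof}
Represent $u$ and $v$ by integers in $[0,p)$. Apply Lemma~\ref{lem:circle} with
$\theta=u/p$ and $b=\lceil\log p\rceil+2\leq4\log p$. An estimate of $u^\top v/p$
modulo one with error at most $1/(4p)$ determines $u^\top v$ modulo $p$.
\end{proof}

\subsection{Reduction to Small Primes}
We use three published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=2pt]
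\item \emph{Class field towers} \cite{gs,roq}. Some real quadratic field has an
infinite Hilbert $2$-class field tower, unramified at all finite and infinite
places. Fix such a field, and let $D_0$ be its discriminant. Each layer of the
tower is Galois over it, and a finite $2$-group has subgroups of every index
dividing its order. Hence for every $N\in\{2,4,8,\ldots\}$ there is a totally real
field of degree $N$ and discriminant $D_0^{N/2}$.

\item \emph{Transference} \cite{ban}. For a full-rank lattice
$\mathcal L\subset\mathbb R^N$, the Euclidean covering radius of $\mathcal L$ times
the length of a shortest nonzero vector of the dual lattice is at most $N/2$.

\item \emph{Linear bilinear complexity} \cite{cc,ballet}. There is an absolute
constant $A_0$ with the following property. For every prime $p$ and $f\geq1$ there
are at most $A_0f$ triples $(\phi_j,\psi_j,\omega_j)$, with
$\phi_j,\psi_j:\mathbb F_{p^f}\to\mathbb F_p$ linear and
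$\omega_j\in\mathbb F_{p^f}$, such that
$\alpha\beta=\sum_j\phi_j(\alpha)\psi_j(\beta)\omega_j$ for all
$\alpha,\beta\in\mathbb F_{p^f}$.
\end{enumerate}

The proof establishes three subclaims. Every entry has a small algebraic
representative. The sum of products of the representatives determines $u^\top v$
and is itself determined by a few residues. These residues can be looked up
cheaply.

\begin{proof}[Proof of Theorem~\ref{thm:lookup}]
Put $\delta=\sqrt{D_0}$. Let $N$ be the least power of two with
$m^{N/2}\geq8\delta m^24^b$. Then $N\geq4$. Minimality and $b\geq\log m$ give
\begin{equation}
 N\log m\leq4\log(8\delta m^24^b)=O(b).
 \label{eq:degree}
\end{equation}
Let $K$ be the field of degree $N$ from (F1), with ring of integers $\mathcal O$
and real embeddings $\sigma_1,\ldots,\sigma_N$. Put $\rho=\delta m\sqrt N$ and
$\eta=m^{-N}\rho$. Since $\sqrt N\leq m^{N/2}$, we have $\eta\leq4^{-b}/(8m)$.

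\emph{Small representatives.}
Consider the lattice
\[
 \mathcal L=\{(m^N\sigma_1(\alpha),\sigma_2(\alpha),\ldots,\sigma_N(\alpha)):
 \alpha\in\mathcal O\}.
\]
Its dual consists of the vectors
$(m^{-N}\sigma_1(\xi),\sigma_2(\xi),\ldots,\sigma_N(\xi))$ with $\xi$ in the inverse
different of $K$. That fractional ideal has norm $\delta^{-N}$. The coordinates of
a nonzero dual vector therefore have product at least $(m\delta)^{-N}$ in absolute
value. By the AM--GM inequality, its length is at least $\sqrt N/(m\delta)$. By
(F2), the covering radius of $\mathcal L$ is at most $\rho/2$.

For each integer $a$ with $|a|\leq2^b$, fix $\iota(a)\in\mathcal O$ whose lattice
point lies within $\rho/2$ of $(m^N2^{-b}a,0,\ldots,0)$. Then
\begin{equation}
 |\sigma_1(\iota(a))-2^{-b}a|\leq\eta,\qquad
 \Bigl(\sum_j\sigma_j(\iota(a))^2\Bigr)^{1/2}\leq1+\rho/2\leq\rho.
 \label{eq:rep}
\end{equation}
The map $\iota$ is public. It need not be additive.

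\emph{Recovery from residues.}
Let $\gamma=\sum_{i=1}^m\iota(u_i)\iota(v_i)\in\mathcal O$. The first bound in
\eqref{eq:rep} gives
\[
 |4^b\sigma_1(\gamma)-u^\top v|\leq4^bm(2\eta+\eta^2)\leq3/8.
\]
Thus $u^\top v$ is the integer nearest to $4^b\sigma_1(\gamma)$. The second bound
and Cauchy--Schwarz give
\begin{equation}
 \sum_j|\sigma_j(\gamma)|\leq m\rho^2=D_0m^3N.
 \label{eq:small}
\end{equation}

Multiply the primes not dividing $D_0$ in increasing order, and stop when the
product $Q$ first exceeds $2D_0m^3$. By Chebyshev's estimate
$\sum_{p\leq P}\log p=\Omega(P)$, every prime used is $O(\log m)$. Hence
$\log Q=O(\log m)$.

Suppose that $\gamma'\ne\gamma$ also satisfies \eqref{eq:small} and that
$\gamma-\gamma'\in Q\mathcal O$. The algebraic integer $(\gamma-\gamma')/Q$ is
nonzero, so its norm has absolute value at least one. AM--GM then gives
$\sum_j|\sigma_j(\gamma-\gamma')|\geq QN>2D_0m^3N$, contradicting
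\eqref{eq:small}. Therefore the residues of $\gamma$ in $\mathcal O/p\mathcal O$,
for $p\mid Q$, determine $\gamma$.

\emph{Looking up the residues.}
A prime $p\mid Q$ does not divide the discriminant of $K$. So
$\mathcal O/p\mathcal O$ is a product of finite fields whose degrees over
$\mathbb F_p$ sum to $N$. Apply (F3) to each factor. This gives at most $A_0N$
triples $(\phi_j,\psi_j,\omega_j)$ that express multiplication in
$\mathcal O/p\mathcal O$. Consequently,
\[
 \gamma\bmod p=\sum_j\omega_j\sum_{i=1}^m
 \phi_j\bigl(\iota(u_i)\bmod p\bigr)\,\psi_j\bigl(\iota(v_i)\bmod p\bigr).
\]
Each inner sum is an inner product in $\mathbb F_p^m$ between a vector determined
by $u$ and a vector determined by $v$. Use Corollary~\ref{cor:prime} for each.
Since $p=O(\log m)$, we have $\log(8\log p)=O(\kappa(m))$. The total cost is
\[
 \sum_{p\mid Q}A_0N\cdot O\bigl(\kappa(m)\log p\bigr)
 =O\bigl(\kappa(m)\,N\log Q\bigr)=O\bigl(b\,\kappa(m)\bigr),
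\]
where the last step uses \eqref{eq:degree}.
\end{proof}

\section{Proof of the Key-Score Separation}
\label{app:score}

\subsection{Coarse Code and Table Refinement}

\begin{lemma}[Coarse Code]
\label{lem:coarse}
For every $R_0>0$ there is $c_0>0$ such that the following holds for all $d\geq1$
and all integers $n\geq R_0d/4$. With $\nu=c_02^{n/d}$, the set $\mathcal H_\nu$
has at most $2^n$ elements. Moreover, some protocol that stores $n$ bits and reads
all of them has worst-case MSE at most $2\cdot4^{-n/d}/(c_0^2d)$.
\end{lemma}

\begin{proof}
With $\zeta=\nu/(\nu+1)$,
\[
 |\mathcal H_\nu|\leq\zeta^{-\nu d}\sum_{h\in\mathbb Z^d}\zeta^{\|h\|_1}=g(\nu)^d,
 \qquad g(\nu)=(2\nu+1)(1+1/\nu)^\nu.
\]
Since $g(\nu)\to1$ as $\nu\downarrow0$, there is $\nu_0\in(0,1]$ with
$g\leq2^{R_0/4}$ on $(0,\nu_0]$. Put $c_0=\nu_0/16$. If $n/d\leq4$, then
$\nu\leq\nu_0$ and $g(\nu)\leq2^{n/d}$. Otherwise,
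$g(\nu)\leq e(2\nu+1)\leq(3e/16)2^{n/d}\leq2^{n/d}$.

For the protocol, let $h=\Round(\nu\sqrt d\,x/2)$. The variable $\|h\|_1$ has mean
$\nu\sqrt d\,\|x\|_1/2\leq\nu d/2$ and variance at most $d/4$. By Chebyshev's
inequality, $h\notin\mathcal H_\nu$ with probability at most $1/(\nu^2d)$. In that
event, replace $h$ by zero. Store the index of $h$ and answer
$2h^\top y/(\nu\sqrt d)$. Without the replacement, the answer is unbiased with
variance at most $1/(\nu^2d)$. After a replacement, the squared error is at most
one. The MSE is thus at most $2/(\nu^2d)$.
\end{proof}

\begin{proposition}[Cost and Error of Algorithm~\ref{alg:main}]
\label{prop:protocol}
Put $A=4A_2$, and take $n,\nu,c_0$ as in Lemma~\ref{lem:coarse}. There is an
integer $t\leq A\,bd\,\kappa(m)/m$, depending only on $(d,m,b)$, such that
Algorithm~\ref{alg:main} stores $n+2^mt$ bits and reads $n+t$ bits in one batch.
Its worst-case MSE is at most $4^{-n/d-b}/(c_0^2d)$.
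\end{proposition}

\begin{proof}
Rounding toward zero gives $\|h\|_1\leq\|x\|_1/\Delta\leq\nu d$, so
$h\in\mathcal H_\nu$. All entries of $u$ and $v$ lie in $[-4^b,4^b]$.
Theorem~\ref{thm:lookup} therefore applies with precision $2b$. The total cost is
$t\leq\lceil d/m\rceil\cdot2A_2b\kappa(m)\leq A\,bd\,\kappa(m)/m$. Every address
depends only on $y$ and the reader's coins.

For $i\in I$, put $\widetilde z_i=4^{-b}u_i$ and $\widetilde y_i=4^{-b}a_Iv_i$.
Since $x=\Delta(h+z)$,
\[
 \widehat s-x^\top y=\Delta\sum_i(\widetilde z_i\widetilde y_i-z_iy_i).
\]
The roundings are independent and unbiased, so the summands are independent with
mean zero. Each has absolute value at most
$|\widetilde z_i||\widetilde y_i-y_i|+|y_i||\widetilde z_i-z_i|\leq2\cdot4^{-b}a_I$.
Also $\sum_Ia_I^2\leq\|y\|_2^2\leq1$. Hence the MSE is at most
$4m\,16^{-b}\Delta^2$. Finally, $4m\leq m^2\leq4^b$ and
$\Delta^2=4^{-n/d}/(c_0^2d)$.
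\end{proof}

\subsection{Budget Allocation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Fix an absolute integer $m_0\geq16$ such that $m\geq2A\kappa(m)$ for all
$m\geq m_0$. Put $d_0=\max\{m_0+1,\lceil4/R_0\rceil\}$. For $d\geq d_0$ we have
$r\geq Rd-1\geq R_0d/4$. Lemma~\ref{lem:coarse} with $n=r$ gives
\begin{equation}
 \max\{\D_{d,\mathsf{ind}}(W,R),\ \D_{d,\mathsf{staged}(1)}(W,R)\}
 \leq\frac{8\cdot4^{-R}}{c_0^2d}.
 \label{eq:baseline}
\end{equation}
This proves the query-independent upper bound. Now define
\[
 m=\max\{m_0,\lfloor\ell\rfloor\},\qquad
 \tau=\min\Bigl\{\frac R2,\frac{W-R}{2^m}\Bigr\},\qquad
 G=\frac{\tau m}{A\kappa(m)},\qquad b=\lfloor G\rfloor.
\]
Then $m\leq d$ and $G\geq2\tau$. We claim that
\begin{equation}
 \D_{d,\mathsf{staged}(1)}(W,R)\leq\frac{16m}{c_0^2d}\,4^{-R}\,2^{-G}.
 \label{eq:master}
\end{equation}

If $b<\log m$, then $2^G<2m$, and \eqref{eq:master} follows from
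\eqref{eq:baseline}. Otherwise, let $t\leq\tau d$ be the integer in
Proposition~\ref{prop:protocol}, and set $n=r-t\geq Rd/2-1\geq R_0d/4$. The
algorithm reads $r$ bits and stores $r+(2^m-1)t$ bits. The latter is an integer no
larger than $Rd+(W-R)d$, so it is at most $w$. Moreover,
\[
 n/d+b\geq(R-1-\tau)+(G-1)\geq R+G/2-2.
\]
Proposition~\ref{prop:protocol} now gives \eqref{eq:master}. It remains to bound
$G$ and absorb the factor $m$.

Suppose $\ell\leq m_0$. Then $m=m_0$, and $\ell=\log\Lambda$ because $d>m_0$. Hence
$(W-R)2^{-m_0}\leq R$, and so $\tau\geq(W-R)2^{-m_0-1}$. Using
$\Lambda-1\geq\ln\Lambda\geq\ell/2$, we obtain
$G\geq2\tau\geq2^{-m_0-1}R\ell$. The factor $m=m_0$ is an absolute constant.

Suppose $\ell>m_0$. Then $m=\lfloor\ell\rfloor\geq\ell/2$ and $2^m\leq\Lambda$. Thus
$(W-R)2^{-m}\geq R(1-1/\Lambda)\geq R/2$, so $\tau=R/2$ and
\[
 G=\frac{Rm}{2A\kappa(m)}\geq\frac{R\ell}{4A\kappa(\ell)},\qquad
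 m\,2^{-G/2}\leq\sup_{j\geq1}\,j\,2^{-R_0j/(4A\kappa(j))}<\infty.
\]
The supremum depends only on $R_0$. In both cases, \eqref{eq:master} gives the
theorem's upper bound with $c=\min\{2^{-m_0-1},1/(8A)\}$.
\end{proof}

\subsection{Converse}
Let $\mu$ denote the uniform probability measure on the unit ball.

\begin{lemma}[Volume Bound]
\label{lem:volume}
Let $X$ be uniform on a set $\mathcal A\subseteq\Ball^d$ with
$\mu(\mathcal A)>0$. For every $a\in\mathbb R^d$, the matrix
$\Sigma=\mathbb E[(X-a)(X-a)^\top]$ satisfies
$(\det\Sigma)^{1/d}\geq\mu(\mathcal A)^{2/d}/(d+2)$.
\end{lemma}

\begin{proof}
The matrix $\Sigma$ is positive definite. The vector
$X'=(\det\Sigma)^{1/(2d)}\Sigma^{-1/2}(X-a)$ is uniform on a set with the same
volume as $\mathcal A$, and $\mathbb E\|X'\|_2^2=d(\det\Sigma)^{1/d}$. Among sets
of this volume, the centered ball of radius $\mu(\mathcal A)^{1/d}$ has the least
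mean squared norm, namely $d\,\mu(\mathcal A)^{2/d}/(d+2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Draw $X$ and $Y$ independently from $\mu$. It suffices to bound the average error
for each fixed value of all coins. Suppose that $\Ball^d\times\Ball^d$ is
partitioned into at most $M$ product sets $\mathcal A\times\mathcal B$, on each of
which the answer is a function of $y$ alone. Consider one such set, of probability
$p>0$. Let $\Sigma_X$ be the conditional covariance of $X$, and let $\Sigma_Y$ be
the conditional mean of $YY^\top$. Since $X$ and $Y$ remain independent, the
conditional MSE is at least
\[
 \operatorname{tr}(\Sigma_X\Sigma_Y)\geq d(\det\Sigma_X\det\Sigma_Y)^{1/d}
 \geq\frac{d\,p^{2/d}}{(d+2)^2}\geq\frac{p^{2/d}}{9d}.
\]
Here we used AM--GM and Lemma~\ref{lem:volume}. By convexity, the sum of
$p^{1+2/d}$ over the partition is at least $M^{-2/d}$. Therefore
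\begin{equation}
 \mathbb E(X^\top Y-\widehat s)^2\geq\frac{M^{-2/d}}{9d}.
 \label{eq:rect}
\end{equation}

A query-independent reader is a decision tree with at most $2^r$ leaves, and the
leaf reached depends only on $x$. Taking $M=2^r$ gives
$\D_{d,\mathsf{ind}}\geq4^{-R}/(9d)$. For an arbitrary reader, partitioning by the
whole record gives
\begin{equation}
 \D_{d,\mathsf{br}}(W,R)\geq4^{-W}/(9d).
 \label{eq:storage}
\end{equation}

For a second partition, modify the reader so that it always probes exactly $r$
distinct cells. Label an input pair by the probed set $S$ and its contents
$z\in\{0,1\}^S$. A pair has label $(S,z)$ exactly when two conditions hold: the
record of $x$ equals $z$ on $S$, and the reader with query $y$, answered according
to $z$, probes precisely $S$. These pairs form a product set on which the answer
depends only on $y$. The number of labels is at most
$2^r\binom wr\leq(2e\Lambda)^{Rd}$. This uses $\binom wr\leq(eWd/r)^r$ and the fact
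that $t\mapsto(eWd/t)^t$ increases on $(0,Wd]$. Combining \eqref{eq:rect} and
\eqref{eq:storage},
\[
 \D_{d,\mathsf{br}}(W,R)\geq\frac{4^{-R}}{9d}\,4^{-R\min\{\Lambda-1,\ \log(e\Lambda)\}}
 \geq\frac{4^{-R}}{9d}\,\Lambda^{-4R}.
\]
The last step uses $\Lambda-1\leq2\log\Lambda$ on $[1,e]$ and
$\log(e\Lambda)\leq2\log\Lambda$ on $[e,\infty)$. This proves the bound when
$\ell=\log\Lambda$.

When $\ell=d$, fix a unit vector $y$ and let $x=\xi y$ with $\xi$ uniform on
$[-1,1]$. For fixed coins, the answer is constant on each of at most $2^r$ sets of
values of $\xi$. Lemma~\ref{lem:volume} in dimension one and convexity give MSE at
least $4^{-r}/3\geq4^{-Rd}/3$. This exceeds $4^{-R}2^{-4Rd}/(9d)$.

The middle inequality of the theorem holds because a branching reader can simulate
one batch.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
The first claim follows by dividing the bounds of Theorem~\ref{thm:main}. If
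$\Lambda\leq2$, then $\kappa(\ell)=1$ and $R\ell=R\log\Lambda\geq W-R$. This gives
the lower bound in the second claim. The upper bound follows from
\eqref{eq:storage} and $\D_{d,\mathsf{ind}}\leq C4^{-R}/d$.
\end{proof}

\section{Proof of the Two-Stage Attention Separation}
\label{app:attention}

\begin{proof}[Proof of Theorem~\ref{thm:attention}]
Put $\varepsilon=C4^{-R}\Lambda^{-cR/\kappa(\log\Lambda)}$. Since
$\log\Lambda\leq T\leq d$, the protocols constructed for Theorem~\ref{thm:main} have
MSE at most $\varepsilon/d$ in dimension $d$ and at most $\varepsilon/T$ in dimension
$T$. Encode each key with the first protocol. For each column $V_i$ of $V$, encode
$V_i/\sqrt T\in\Ball^T$ with the second. Use independent coins for all records. The
total storage is at most $2WTd$ bits, and querying every record once reads at most
$2RTd$ bits.

The first batch estimates the scores $s_j=k_j^\top q$, with
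$\mathbb E\|s-\widehat s\|_2^2\leq T\varepsilon/d$. Put
$\widehat\alpha=\operatorname{softmax}(\lambda\widehat s)$. As in \cite{readkv}, the
softmax Jacobian at a probability vector $p$ is symmetric with absolute row sums
$2p_j(1-p_j)\leq1/2$. Hence
$\|\alpha-\widehat\alpha\|_2\leq\lambda\|s-\widehat s\|_2/2$, and
\[
 \mathbb E\bigl(V_i^\top(\alpha-\widehat\alpha)\bigr)^2
 \leq T\,\mathbb E\|\alpha-\widehat\alpha\|_2^2
 \leq\frac{\lambda^2T^2\varepsilon}{4d}.
\]
The second batch queries every column record with $\widehat\alpha\in\Ball^T$.
Multiplying the answer by $\sqrt T$ gives $\widehat o_i$. The coins of the column
records are independent of $\widehat\alpha$, so
$\mathbb E(V_i^\top\widehat\alpha-\widehat o_i)^2\leq\varepsilon$. The inequality
$(a+a')^2\leq2a^2+2a'^2$ completes the upper bound.

For the lower bound, take $k_j=e_j$, the $j$th standard basis vector, and draw $V$
uniformly from $[-1,1]^{T\times d}$. The outputs for the queries $e_1,\ldots,e_T$
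are the rows of $PV$, where
\[
 P=\frac{(e^\lambda-1)I_T+\mathbf 1\mathbf 1^\top}{e^\lambda+T-1}.
\]
This symmetric matrix has least eigenvalue
$\chi=(e^\lambda-1)/(e^\lambda+T-1)$. Fix all coins of a query-independent protocol.
The $T$ queries then produce the same transcript. Thus the matrix $\widehat O$ of
their answers takes at most $2^{2RTd}$ values as $V$ varies, and so does
$\widehat V=P^{-1}\widehat O$.

The cube entropy--MMSE bound of \cite{readkv}, a case of the Shannon lower bound,
implies the following. An estimate of a uniform point of $[-1,1]^n$ that takes at
most $2^k$ values has per-coordinate MSE at least $2^{1-2k/n}/(\pi e)$. With $n=Td$
and $k=2RTd$, we obtain
\[
 \frac1{Td}\,\mathbb E\|PV-\widehat O\|_F^2
 \geq\frac{\chi^2}{Td}\,\mathbb E\|V-\widehat V\|_F^2
 \geq\frac{2\chi^2}{\pi e}\,16^{-R}.
\]
After averaging over the coins, the left side is at most the attention risk.
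\end{proof}

\end{document}
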